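# Federated Bandit: A Short Regret Analysis of Gossip UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit `Gossip_UCB`, the algorithm of Zhu, Zhu, Liu and Liu in which $N$ agents with biased observations learn the best of $M$ arms by gossiping. We give a short, self-contained regret analysis of the unchanged algorithm. It counts only the pulls that raise a network-wide sample count, and it replaces the expansion of products of gossip matrices by a one-step inequality. The coefficient of $\log T$ improves by a factor of almost four and becomes sharp. The published bound is false for extremely small gaps. For gaps of at least $64/N^{17}$, we recover it with its additive constant $2\pi^2/3$ replaced by a larger absolute constant, and exactly as printed for all but finitely many triples $(N,M,T)$.

## 1 Introduction

In the federated bandit problem [1], the quality of an arm is the average of the means observed by $N$ agents, so no agent can learn it alone. The main result of [1], its Theorem 1, states that under `Gossip_UCB` each agent $i$ has regret

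$$
R_i(T)<\sum_{\Delta_k>0}\Delta_k\left(\max\left\{\frac{2N\log T}{(\Delta_k/2-\alpha_1)^2},\,L,\,(3M+1)N\right\}+\alpha_2\right),\tag{1}
$$

$$
\alpha_1=\frac{64}{N^{17}},\qquad
\alpha_2=(3M-1)N+\frac{2\pi^2}{3}+\frac{2\lambda_2^{1/12}}{(1-\lambda_2^{1/3})(1-\lambda_2^{1/12})}.
$$

Here $\Delta_k$ is the gap of arm $k$, $\lambda_2$ is the second eigenvalue of the expected gossip matrix, and $L$ is a mixing threshold that we will not need.

**Motivations.** The proof in [1] uses three lemmas on sample counts, a two-sided estimate of the coefficient of each observation in a sum of random matrix products, and a bias lemma. It also leaves two points open. Its concentration lemma requires every agent to have many samples of an arm, and this is not checked for the best arm. Its bias lemma takes the increments of the sample means to have mean zero, which adaptive sampling does not guarantee.

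**Overview of technical challenges.** The estimates determine the sampling times, and the sampling times determine the estimates. We avoid this circle by bounding the *number of rounds* in which an estimate is poor. Each observation is charged once, whenever it arrives. Forced pulls need no accounting of their own, since they never raise the largest sample count of an arm.

**Contributions.** (1) We bound the regret for all gaps, without matrix expansions, a mixing-time theorem or a bias estimate (Theorem 1). (2) We deduce (1), in the sense stated in the abstract (Corollary 1). (3) We show that our leading coefficient is sharp and that (1) needs a restriction on the gaps (Remark 1).

We fall short of the printed statement in one respect. Our absolute constant is very large, so for a finite set of triples $(N,M,T)$ we do not obtain (1) with the value $2\pi^2/3$.

### 1.1 Related Works

**Distributed MAB.** The closest work is [1], which contains the only analysis of this exact algorithm known to us. Variants treat time-varying graphs [2] and homogeneous rewards [3]. Other works add a burn-in period [4], or obtain better regret through arm elimination [5, 6]. Our Lemma 1 reuses two observations from [1]: counts spread one edge per round, and all agents make the same total number of pulls.

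**Gossiping.** The mean-square contraction (2) is due to Boyd et al. [7]. Splitting an estimate into the network average and a disagreement is standard in dynamic consensus [8], and is used for bandits in [6, 9]. Lemmas 2 and 3 are drift arguments of Foster–Lyapunov type.

**Index policies.** The final comparison of indices follows Auer et al. [10]. Comparing with a level just below $\mu_1$, and counting the sample sizes at which a mean is inaccurate, follow [11, Chapter 8].

## 2 Problem Formulation

There are $N\ge3$ agents and $M\ge2$ arms. The successive observations of arm $k$ by agent $j$ are i.i.d. in $[0,1]$ with mean $\mu_{j,k}$. We regard these sequences as drawn in advance, and write $\hat\mu_{j,k}(n)$ for the mean of the first $n$ terms.

Let $\mu_k=\frac1N\sum_j\mu_{j,k}$, let arm 1 be a maximizer (not necessarily unique), and put $\Delta_k=\mu_1-\mu_k$. The regret $R_i(T)$ is the expected sum of the gaps of the arms pulled by agent $i$ in rounds $1,\dots,T$.

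The observation sequences, the activated edges and the agents' random draws are mutually independent. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

### 2.1 Communication Graph

In each round $t$, a uniformly random edge $\{i,j\}$ of a connected graph is activated. Its averaging matrix $W_t=I-\frac12(e_i-e_j)(e_i-e_j)^\top$ is an orthogonal projection that fixes $\mathbf 1$. Let $\lambda_2$ be the second largest eigenvalue of $W=\mathbb EW_t$, and let $\tau=1/(1-\lambda_2)$. Then

$$
\mathbb E\|W_tx\|^2=x^\top Wx\le(1-1/\tau)\|x\|^2\qquad\text{for }x\perp\mathbf 1.\tag{2}
$$

Since $I-W$ has trace 1, we have $\tau\ge N-1$. In particular $\lambda_2\ge1/2$.

## 3 Gossip UCB

### 3.1 Preliminaries

All variables are read at the *start* of round $t$. We omit $t$ when it is clear.

**Sample counts:** Agent $i$ holds $n_{i,k}(t)\le t$ samples of arm $k$, with $n_{i,k}(t)=1$ for $t\le1$. The largest count, the smallest count and the *lead* of agent $i$ are

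$$
m_k=\max_jn_{j,k},\qquad g_k=\min_jn_{j,k},\qquad D_{i,k}=n_{i,k}-g_k.
$$

**Sample means:** The vector $\tilde X_k(t)$ has entries $\hat\mu_{j,k}(n_{j,k}(t))$.

**Sampling error:** Define

$$
Z_k(n)=\frac1{\sqrt n}+\frac1N\sum_j\sup_{n'\ge n}|\hat\mu_{j,k}(n')-\mu_{j,k}|,
\qquad Y_k(s)=\#\{n\ge1:Z_k(n)\ge s\}.
$$

These depend only on the observation sequences. The function $Z_k$ is decreasing and at most 2, so $Z_k(n)\ge s$ exactly when $n\le Y_k(s)$. Hoeffding's maximal inequality gives (see the Appendix)

$$
\mathbb P(Z_k(n)\ge s)=O(e^{-4ns^2/5}),\qquad \mathbb EY_k(s)=O(s^{-2}).\tag{3}
$$

### 3.2 Algorithm

`Gossip_UCB` starts from $\tilde n_{i,k}(1)=1$ and $\vartheta_k(1)=\tilde X_k(1)$. In round $t$, agent $i$ forms the set $\mathcal A_i=\{k:n_{i,k}<\tilde n_{i,k}-N\}$. If this set is nonempty, the agent pulls a random member of it. We read the random selection in [1] as uniform. Otherwise we call the agent *free*, and it pulls an arm maximizing

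$$
Q_{i,k}=\vartheta_{i,k}+\sqrt{2N\log t/n_{i,k}}.
$$

In [1], $\alpha_1$ is added to every index, which changes no decision. The updates are

$$
\tilde n_{i,k}(t+1)=\max\{n_{i,k}(t),\ \tilde n_{j,k}(t):j\text{ adjacent to }i\},
$$

$$
\vartheta_k(t+1)=W_t\vartheta_k(t)+\tilde X_k(t+1)-\tilde X_k(t).\tag{4}
$$

### 3.3 Consistency of the Sample Counts

**Step I: Deterministic bounds.**

**Lemma 1** (Counts). *In every round:*

*(a) If $n_{i,k}<m_k-2N$, then $k\in\mathcal A_i$.*

*(b) The count $m_k$ increases only when a free agent with $n_{i,k}=m_k$ pulls $k$.*

*(c) If $i$ is free, then $\max_kD_{i,k}\le MN$ and $\sum_kD_{i,k}\le MN^2$.*

*Proof.* Counts spread one edge per round, and distances are at most $N-1$. Hence

$$
m_k(t)-N\le m_k(t-N)\le\tilde n_{i,k}(t)\le m_k(t).
$$

The lower bound gives (a), and the upper bound gives (b).

If $i$ is free, then $n_{i,k}(t)\ge n_{j,k}(t-N)-N$ for all $j,k$. Agents $i$ and $j$ have equal total counts, so

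$$
\sum_k(n_{i,k}-n_{j,k})^+=\sum_k(n_{j,k}-n_{i,k})^+\le(M-1)N+N.
$$

Indeed, the second sum has at most $M-1$ positive terms, and $j$ made at most $N$ pulls in the last $N$ rounds. Both parts of (c) follow, because $D_{i,k}=\max_j(n_{i,k}-n_{j,k})^+$. ∎

**Step II: Time spent catching up.**

**Lemma 2** (Catching up). *Let $y\ge0$ be a function of the observation sequences. The expected number of rounds with $m_k-g_k>3N$ and $g_k\le y$ is at most $3M(\mathbb Ey+\sqrt{N\,\mathbb Ey})$.*

*Proof.* Condition on the sequences. If $y<1$, there is no such round. Otherwise consider $\Psi=\sum_j2^{-n_{j,k}}$.

In such a round, Lemma 1(a) shows that each agent with $n_{j,k}\le g_k+N$ halves its term with probability at least $1/M$. The other terms total at most $N2^{-N-1}\Psi\le\Psi/4$. So $\Psi$ loses an expected fraction of at least $3/(8M)$, and $\log\Psi$ drops by at least $1/(3M)$ in conditional expectation.

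Now $\Psi$ starts at $N/2$, never increases, and is at least $2^{-y-1}$ just after such a round. These drops therefore total at most $y+\log N\le y+\sqrt{Ny}$. Multiply by $3M$, remove the conditioning and apply Jensen's inequality. ∎

### 3.4 Concentration of the Local Estimates

Fix $a\ge3$. It will be chosen at the end, independently of the instance.

**Step I: Few rounds have poor estimates.** For $0<\varepsilon\le1$, let $\mathcal B_k(\varepsilon)$ be the set of rounds $t\le T$ in which at least one of the following fails:

$$
\max_i|\vartheta_{i,k}-\mu_k|\le\varepsilon+Z_k(g_k)+a\,\mathbb 1\{g_k<N/a^2\},\tag{5}
$$

$$
Z_k(g_k)\le\sqrt{3\log t/g_k}.\tag{6}
$$

**Lemma 3** (Accuracy). $\mathbb E|\mathcal B_k(\varepsilon)|=O(\tau^2/a+a^3N/\varepsilon^2)$.

*Proof.* Drop the subscript $k$. By (3) and a union bound over $g\le t$, condition (6) fails with probability $O(t^{-7/5})$, which is summable.

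Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put

$$
x=\Pi\vartheta,\qquad r(n)=\varepsilon+n^{-1/2}+a\,\mathbb 1\{n<N/a^2\},\qquad V=r(g)^2+\|x\|^2.
$$

By (4), the vectors $\vartheta$ and $\tilde X$ always have the same average. Hence (5) holds whenever $\|x\|\le r(g)$.

We have $x(t+1)=W_tx+\Pi\delta$, where $\delta=\tilde X(t+1)-\tilde X(t)$. Let $\mathbb E_t$ condition on the past and on the arms chosen in round $t$. Under this conditioning, $W_t$ and $\delta$ are independent. Since $r(g)$ never increases, (2) gives

$$
\mathbb E_tV(t+1)\le V-\|x\|^2/\tau+2\|x\|\,\|\mathbb E_t\delta\|+\mathbb E_t\|\delta\|^2.
$$

Divide by $V$, and use $\log u\le u-1$ and $V\ge2r(g)\|x\|$:

$$
\mathbb E_t\log\frac{V(t+1)}{V(t)}\le-\frac{\mathbb 1\{\|x\|>r(g)\}}{2\tau}+\frac{\|\mathbb E_t\delta\|}{r(g)}+\frac{\mathbb E_t\|\delta\|^2}{r(g)^2}.\tag{7}
$$

The entry $\delta_j$ vanishes unless $j$ pulls the arm. If it does so while holding $n$ samples, then

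$$
|\delta_j|\le\frac1n,\qquad|\mathbb E_t\delta_j|\le\frac{|\hat\mu_j(n)-\mu_j|}{n},\qquad r(g)\ge r(n)\ge n^{-1/2}.
$$

Each pair $(j,n)$ occurs at most once, and $\mathbb E|\hat\mu_j(n)-\mu_j|\le n^{-1/2}$. Summing (7) over $t$ therefore gives

$$
\frac{\mathbb E\,\#\{t\le T:\|x\|>r(g)\}}{2\tau}
\le\log\frac{(a+2)^2+N}{\varepsilon^2}+2N\sum_{n\ge1}\frac{n^{-3/2}}{r(n)}
=O\Big(\frac Na+\frac{a\sqrt N}{\varepsilon}\Big).
$$

The last step uses $r(n)\ge a$ for $n<N/a^2$, and $r(n)\ge\varepsilon$ otherwise. Finally, $N\le2\tau$ and $\tau a\sqrt N/\varepsilon\le\tau^2/a+a^3N/\varepsilon^2$. ∎

**Step II: Few rounds have low indices.**

**Lemma 4** (Optimism). *For each $h\ge N$ there is a set of rounds $\mathcal S_k(h)$, not depending on $\varepsilon$, with $\mathbb E|\mathcal S_k(h)|=O(Mh/a)$ and the following property. If $e^{a^4}\le t\le T$, $t\notin\mathcal B_k(\varepsilon)\cup\mathcal S_k(h)$ and $D_{i,k}\le hN$, then $Q_{i,k}\ge\mu_k-\varepsilon$.*

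*Proof.* Let $\mathcal S_k(h)$ be the set of rounds in Lemma 2 for $y=N/a^2+Y_k(a/\sqrt h)$. By (3), $\mathbb Ey=O(h/a^2)$, which gives the size bound.

Suppose that $e^{a^4}\le t\le T$, $t\notin\mathcal B_k(\varepsilon)$ and $D_{i,k}\le hN$, but $Q_{i,k}<\mu_k-\varepsilon$. Write $n=n_{i,k}$. By (5),

$$
\sqrt{2N\log t/n}<Z_k(g_k)+a\,\mathbb 1\{g_k<N/a^2\}.\tag{8}
$$

The right side is at most $a+2$, so $n>2Na^4/(a+2)^2>6N$. If $g_k\ge n/2$, the indicator vanishes and (8) contradicts (6), since $N\ge3$. Therefore

$$
3N<n/2<D_{i,k}\le hN.
$$

In particular $m_k-g_k>3N$. Moreover, the left side of (8) exceeds $a/\sqrt h$, so either $g_k<N/a^2$ or $Z_k(g_k)\ge a/\sqrt h$. In both cases $g_k\le y$, and so $t\in\mathcal S_k(h)$. ∎

### 3.5 Regret Upper Bound

**Theorem 1** (Regret of `Gossip_UCB`). *For every $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, such that for every instance, agent and horizon,*

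$$
R_i(T)\le\sum_{\Delta_k>0}\Delta_k\left(\frac{(2+\gamma)N\log T}{\Delta_k^2}+(1+\gamma)MN+\gamma\tau^2+C_\gamma\right).
$$

*Proof.* Fix $0<\beta<1/4$ with $2/(1-4\beta)^2\le2+\gamma/2$, and put $\varepsilon_k=\beta\Delta_k$. We will take $C_\gamma=e^{a^4}$, so we may assume $\log T\ge a^4$.

Call an increase of $m_k$ a *record* of arm $k$, and charge it $\Delta_k$. No agent pulls an arm more often than that arm has records, so the expected total charge bounds $R_i(T)$. For $\Delta_k>0$, call a record *late* if it occurs when

$$
m_k>u_k:=\frac{2N\log T}{(1-4\beta)^2\Delta_k^2}+MN+Y_k(\varepsilon_k)+e^{a^4}.
$$

At most $u_k$ records of arm $k$ are not late.

Consider a late record of $k$, set by agent $j$ in a round $t\notin\mathcal B_k(\varepsilon_k)$. Then $t\ge m_k>e^{a^4}$. By Lemma 1, $j$ is free, $n_{j,k}=m_k$, and $g_k\ge m_k-MN>N+Y_k(\varepsilon_k)$. Thus (5) gives

$$
\max_lQ_{j,l}=Q_{j,k}<\mu_k+2\varepsilon_k+(1-4\beta)\Delta_k=\mu_1-2\varepsilon_k.
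$$

By Lemma 4, for every arm $l$ and every $h\ge N$,

$$
\Delta_l\le\varepsilon_k\ \text{ and }\ D_{j,l}\le hN\quad\Longrightarrow\quad t\in\mathcal B_l(\varepsilon_k)\cup\mathcal S_l(h).\tag{9}
$$

*Case 1: at least $M/2$ arms $l$ have $\Delta_l\le\varepsilon_k$.* By Lemma 1(c), at most $M/4$ arms have $D_{j,l}>4N^2$. So (9) applies with $h=4N$ to at least $M/4$ arms. The expected number of late records of $k$ is therefore at most

$$
\mathbb E|\mathcal B_k(\varepsilon_k)|+\frac4M\sum_l\mathbb E|\mathcal B_l(\varepsilon_k)\cup\mathcal S_l(4N)|
=O\Big(\frac{MN+\tau^2}{a}+\frac{a^3N}{\varepsilon_k^2}\Big).
$$

*Case 2: fewer than $M/2$ arms do.* Then $\Delta_k\le\frac2{\beta M}\sum_l\Delta_l$. By Lemma 1(c), (9) applies with $l=1$ and $h=M+N$. So each late record of $k$ falls in $\mathcal B_k(\varepsilon_k)$, $\mathcal B_1(\varepsilon_k)$ or $\mathcal S_1(M+N)$. Lemma 3 bounds the first two sets. The third is the same for all $k$, and a round contains at most $N$ records. Its expected charge, over all arms of Case 2 together, is thus at most

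$$
N\,\mathbb E|\mathcal S_1(M+N)|\cdot\frac2{\beta M}\sum_l\Delta_l
=O\Big(\frac{MN+\tau^2}{\beta a}\Big)\sum_l\Delta_l.
$$

Add the charges, using $\mathbb EY_k(\varepsilon_k)=O(\varepsilon_k^{-2})$ and $a^3\le(\log T)/a$:

$$
R_i(T)\le\sum_{\Delta_k>0}\Delta_k\left[\frac{(2+\gamma/2)N\log T}{\Delta_k^2}+MN+e^{a^4}
+O\Big(\frac1{\beta^2a}\Big)\Big(\frac{N\log T}{\Delta_k^2}+MN+\tau^2\Big)\right].
$$

Choose $a$, depending only on $\gamma$, so that the factor $O(1/(\beta^2a))$ is at most $\gamma/2$. ∎

**Corollary 1** (The bound of [1]). *Suppose that some gap is positive and that every positive gap is at least $\alpha_1$. Then (1) holds with $2\pi^2/3$ replaced by the absolute constant $C_1$. It holds as printed whenever $N(M-1+5\log T)\ge C_1$, which excludes only finitely many triples $(N,M,T)$.*

*Proof.* Since $|\Delta_k/2-\alpha_1|\le\Delta_k/2$, the maximum in (1) is at least $8N\log T/\Delta_k^2$. Since $\lambda_2\ge1/2$, the last term of $\alpha_2$ exceeds $\tau^2$. Even without $2\pi^2/3$, the bracket in (1) therefore exceeds

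$$
\frac{3N\log T}{\Delta_k^2}+2MN+\tau^2+N(M-1+5\log T).
$$

Apply Theorem 1 with $\gamma=1$. ∎

**Remark 1** (Sharpness and small gaps). Let $M=2$, and let all agents observe the constants $\mu_1$ and $\mu_1-\Delta$ and break ties in the same way. They then act identically, remain free and have exact estimates. Let $n$ be the final count of arm 2. If $n\le T/2$, comparing indices at the last pull of arm 1 gives

$$
\sqrt{2N\log(T/2)/n}\le\Delta+\sqrt{4N\log T/T}.
$$

Hence $R_i(T)\ge(2-o(1))N\log T/\Delta$, and the coefficient 2 in Theorem 1 cannot be lowered.

For $\Delta<2\alpha_1/3$ we have $|\Delta/2-\alpha_1|>\Delta$, so this example violates (1) for large $T$. Some restriction on the gaps is therefore necessary. The argument of [1] implicitly needs $\Delta_k>2\alpha_1$, a range that Corollary 1 covers.

## 4 Conclusion

The regret of `Gossip_UCB` can be bounded by counting records, with the graph entering only through its diameter and the one-step contraction (2). This gives the sharp coefficient of $\log T$, and smaller coefficients of $MN$ and $\tau^2$ than those in [1]. We leave open whether the constant $2\pi^2/3$ is valid for the remaining triples $(N,M,T)$. We have not treated the private variant `Fed_UCB`.

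## Appendix: Proof of (3)

Let $S_n$ be the centered sum of $n$ i.i.d. variables in $[0,1]$. By Hoeffding's lemma, $\exp(\pm4sS_n-2s^2n)$ are nonnegative supermartingales starting at 1. Such a process ever reaches a level $c$ with probability at most $1/c$ (Ville's inequality). Hence

$$
\mathbb P\Big(\sup_{n'\ge n}|S_{n'}|/n'>s\Big)\le2e^{-2ns^2}.
$$

Integrating this tail, $U=\sqrt n\sup_{n'\ge n}|S_{n'}|/n'$ satisfies $\mathbb Ee^{U^2}\le3$. By convexity, so does the average $\bar U$ of these variables over the agents. Since $nZ_k(n)^2=(1+\bar U)^2\le5+\frac54\bar U^2$, Markov's inequality gives

$$
\mathbb P(Z_k(n)\ge s)\le3e^4e^{-4ns^2/5}.
$$

Summing over $n\ge1$ gives $\mathbb EY_k(s)=O(s^{-2})$. ∎
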